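# Limits of Incentive-Compatible Revenue for Value Maximizers under Budget and RoS Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Auto-bidding platforms sell divisible items to value maximizers whose valuations are public and whose budgets and Return-on-Spend (RoS) targets are private. Liu, Shen and Wang showed that market clearing earns $\frac12$ of the first-best revenue in this model. We study how far this fraction can be raised when all positive budgets and all RoS targets are possible.

We prove that no deterministic, incentive-compatible and individually rational mechanism guarantees more than $0.632<1-1/e$, even with three buyers and one item. With two buyers, the best deterministic guarantee is exactly $\frac23$. With $n$ buyers, the best guarantee of a deterministic non-bossy mechanism is exactly $n/(2n-1)$, which tends to $\frac12$. Finally, we give a lottery over deterministic incentive-compatible mechanisms whose expected revenue is at least $(1-\varepsilon)\frac{\sqrt5-1}{2}\approx0.618$ of the first best, for any number of buyers and items.

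## 1 Introduction

An advertiser who uses an auto-bidder tells the platform two numbers: how much she can spend, and how much value she requires per unit of spending. The platform predicts her value for each impression by itself. The resulting design problem has public valuations, two private parameters per buyer, and buyers who care about payments only through their constraints.

Liu, Shen and Wang (2026) approach this problem with market-clearing prices. Their mechanism is incentive compatible (IC), apart from an issue at exact ties (Example 1). It earns half of the *first-best revenue*, the amount available to a seller who knows all the constraints. They also give an instance on which their mechanism earns essentially no more. That instance leaves open what other IC mechanisms can achieve.

We identify an obstacle shared by all deterministic mechanisms. A buyer with a large budget and a demanding RoS target yields revenue only if she receives a large quantity at a low unit price. Any buyer who can afford that offer can imitate her, including one whose whole budget could have been collected for a negligible quantity. If too many buyers can imitate at once, the supply runs out.

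The seller has a defense. She can sell in large lots, and use the other buyers' reports to place the price of a lot just above an imitator's budget. Our impossibility results show that this defense has limited power. Our randomized mechanism shows that it has some.

### 1.1 Main Results

All results concern divisible items, individually rational mechanisms and the unrestricted type space.

1. No deterministic IC mechanism guarantees more than $0.632$ of the first-best revenue, even for three buyers and one item (see Theorem 2). The mechanism may be asymmetric and discontinuous, and may use personalized nonlinear prices.
2. For two buyers, the optimal deterministic guarantee is exactly $\frac23$ (see Theorems 1 and 4). For three buyers it lies between $0.6$ and $0.632$.
3. For $n$ buyers, the optimal guarantee among deterministic non-bossy IC mechanisms is exactly $n/(2n-1)$ (see Theorems 3 and 4). In this class, no constant above $\frac12$ holds for all $n$.
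4. Rounding each buyer's spending to a random geometric grid gives a universally IC mechanism with expected guarantee $(1-\varepsilon)\frac{\sqrt5-1}{2}$ (see Theorem 5). No large-market assumption is needed.

We do not determine the deterministic optimum for $n\ge3$, and our impossibility results do not cover lotteries.

### 1.2 Related Work

**Mechanism design for value maximizers.** Balseiro et al. (2022) study Bayesian revenue maximization with public budgets. Xing et al. (2023) characterize truthfulness when both constraints are private. Lu, Xu and Zhang (2023) approximate the first-best revenue when valuations may also be private. In the public-valuation model with arbitrary markets, the best earlier guarantee that we know is the $\frac12$ of Liu, Shen and Wang. Caragiannis, Ipsen and Skoulakis (2026) show that $\frac12$ is optimal if each item must have a single unit price. We impose no such restriction.

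**Liquid welfare.** The first-best revenue equals the optimal liquid welfare of Dobzinski and Paes Leme (2014). They prove that truthful auctions for quasi-linear buyers cannot guarantee more than $\frac34$ of it. Their argument uses only monotonicity, so it carries over to value maximizers. It is the strongest earlier impossibility that we know for general IC mechanisms in our model. Lu and Xiao (2015) obtain the golden ratio for a different problem: liquid welfare with one item, public budgets and quasi-linear buyers. Caragiannis and Voudouris (2018) prove a $2-1/n$ lower bound on the liquid price of anarchy of resource allocation mechanisms. Theorem 3 adapts their idea of replacing winners by budget-limited buyers.

**Pacing equilibria and rounding.** Section 4 uses the greatest-multiplier argument of Conitzer et al. (2022), with ties smoothed in the spirit of Borgs et al. (2007). Alimohammadi, Mehta and Perlroth (2023) study the incentives of first-price auctions with uniform bidding. Our deterministic sharing rule is the equilibrium allocation of Kelly's proportional mechanism with linear utilities (Johari and Tsitsiklis, 2004). Randomly shifted geometric grids were used in auctions by Goldberg and Hartline (2003).

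## 2 Preliminaries

### 2.1 Valuations and Financial Constraints

There are $n\ge2$ buyers and $m$ divisible items of unit supply. Valuations $v_{i,j}\ge0$ are public. An allocation $x\ge0$ satisfies $\sum_i x_{i,j}\le1$ and gives buyer $i$ the value $u_i=\sum_jv_{i,j}x_{i,j}$.

Buyer $i$ has a private budget $\lambda_i>0$ and a private RoS target $\tau_i\ge1$. We call $r_i=1/\tau_i\in(0,1]$ her *rate*, and write her type as $(\lambda_i,r_i)$. Every such type is possible.

### 2.2 Mechanisms, Individual Rationality, and Incentive Compatibility

A deterministic mechanism maps valuations and reported types to an allocation and payments $t_i\ge0$. Buyer $i$ has utility $u_i$ if
$$t_i\le\min\{\lambda_i,\ r_iu_i\}\tag{1}$$
holds for her true type, and utility $-\infty$ otherwise.

The mechanism is *individually rational* (IR) if (1) always holds for the reported types. It is *IC* if, whatever the others report, truthful reporting maximizes each buyer's utility. A lottery over deterministic IC and IR mechanisms is *universally IC and IR*.

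**Definition 1 (Non-Bossiness).** A deterministic mechanism is *non-bossy* if any change in one buyer's report that leaves her value unchanged also leaves the whole allocation unchanged.

### 2.3 First-Best Revenue

**Definition 2 (Guarantee).** The first-best revenue is
$$\mathrm{Rev}^{FB}=\max_x\sum_i\min\{\lambda_i,\ r_iu_i\}.$$
A mechanism *guarantees* $c$ if its revenue under truthful reports is at least $c\,\mathrm{Rev}^{FB}$ for every type profile. For a lottery we use expected revenue.

## 3 Impossibility Results for Deterministic Mechanisms

In this section there is one item, and every buyer values it at $1$. Buyers with zero valuation can be added without affecting the bounds.

### 3.1 Offers That the Seller Must Make

Fix $c\in(\frac12,1)$. Suppose that a deterministic IC and IR mechanism guarantees $c+\delta$, where $\delta>0$. Put $a_0=\min\{\delta/4,\ c-\frac12\}$.

For a budget vector $\lambda$, let $X_i(\lambda)$ be buyer $i$'s share when every buyer $k$ reports rate $1$ and the budget $\lambda_k$ rounded up to an integer power of $1+\delta$. The rounding makes $X_i$ measurable without any regularity assumption on the mechanism. Feasibility gives
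$$\sum_iX_i(\lambda)\le1.\tag{2}$$

**Lemma 1 (Forced Offers).** *Fix $i$ and $\lambda_{-i}$ with $a=\sum_{k\ne i}\lambda_k\le a_0$. For every $u\in[0,\frac12]$ there is $u'\in[u+\delta/2,\,1]$ such that*
$$X_i(\lambda_i,\lambda_{-i})\ge u'\qquad\text{whenever}\qquad \frac{\lambda_i}{a}\ge\frac{(1-c)\,u'}{c-u}.$$

The mechanism chooses $u'$. A larger lot excludes more imitators, but gives more to those who can afford it.

### 3.2 Two Buyers

With two buyers we apply Lemma 1 to each in turn. When one takes more than half of the item, the other's next offer must cost more than her current budget. A guarantee above $\frac23$ then forces each lot to be larger than the last.

**Theorem 1.** *With two buyers and one item, no deterministic IC and IR mechanism guarantees more than $\frac23$.*

### 3.3 Three Buyers

With three buyers we draw the budgets so that the other reports say almost nothing about the ratio $\lambda_i/a$. The seller then cannot aim her prices. We take budget proportions from the Dirichlet$(3,3,3)$ distribution, for which this ratio has tail probability
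$$Q(t)=\frac{1+8t+28t^2}{(1+t)^8},\qquad -Q'(t)=\frac{168\,t^2}{(1+t)^9}.$$

In this subsection and its proofs, set $c=0.632$ and $\beta=1-c=0.368$. Define
$$\ell(x)=\frac58-\frac{13}{6}\Big(x-\frac12\Big),\qquad \bar x=\frac{41}{52},\qquad
g(x)=\begin{cases}1-\frac32x^2&0\le x\le\frac12,\\ \ell(x)&\frac12\le x\le\bar x,\\ 0&x\ge\bar x.\end{cases}$$
Then $\int_0^{\bar x}g=\frac7{16}+\frac{75}{832}=\frac{439}{832}$.

The next lemma bounds the expected supply consumed by a step from share $cx$ to share $cx'$, whatever its size.

**Lemma 2 (Cost of a Step).** *If $0\le x<\bar x$ and $x<x'\le1/c$, then*
$$(x'-x)\,Q\Big(\frac{\beta x'}{1-x}\Big)\ge\int_x^{x'}g.$$

Summing over steps gives a bound that does not depend on the seller's choice of lots.

**Lemma 3 (Expected Share).** *Fix $i$ and $\lambda_{-i}$ with total $a\le a_0$. If $\Pr[R\ge t]=Q(t)$ for all $t\ge0$, then*
$$\mathbb E\,X_i(aR,\lambda_{-i})\ge0.632\cdot\frac{439}{832}>\frac13.$$

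Three buyers cannot each expect more than a third of the item. This yields our main impossibility result.

**Theorem 2.** *With three buyers and one item, no deterministic IC and IR mechanism guarantees more than $0.632$. In particular, none guarantees $1-1/e$.*

**Remark 1 (Role of the Assumptions).** Determinism ensures that the offers in Lemma 1 are always present. A lottery need only make them often enough. The proofs also use very small budgets and very large RoS targets, so they do not apply to a narrow range of types.

### 3.4 Non-Bossy Mechanisms

Under a non-bossy mechanism, winners can be replaced by imitators one at a time without disturbing the allocation.

**Theorem 3.** *With $n$ buyers and one item, no deterministic non-bossy IC and IR mechanism guarantees more than $n/(2n-1)$.*

## 4 Mechanisms That Improve on Market Clearing

We now allow arbitrary valuations. We discard buyers who value no item and items that no buyer values.

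### 4.1 Smooth Markets

**Definition 3 (Sharing Rule).** A sharing rule maps a nonzero bid vector $b\ge0$ to nonnegative shares $x_k(b)$ that sum to one, such that:

- a zero bid receives nothing;
- scaling all bids by a positive number changes nothing;
- $x_k$ is nonincreasing in the other buyers' bids;
- the rule is continuous among bid vectors with the same support.

Given multipliers $w\in\mathbb R_{>0}^n$, apply the rule to the bids $w_iv_{i,j}$ on each item $j$. Write $x_{i,j}(w)$ for the shares and $u_i(w)$ for the values. We call $w_iu_i(w)$ buyer $i$'s *spend*. The vector $w$ is *feasible* if $w_i\le r_i$ and $w_iu_i(w)\le\lambda_i$ for all $i$.

**Lemma 4 (Market Multipliers).**

*(a) There is a coordinatewise greatest feasible vector, which we call the market vector. At this vector each buyer has $w_i=r_i$ or spends exactly $\lambda_i$.*

*(b) Let $w,w'$ be the market vectors of two profiles that differ only in buyer $i$'s report, with $w_i\ge w_i'$. Then either $w=w'$, or $1\le w_k/w_k'<w_i/w_i'$ for all $k\ne i$. In both cases $x_{i,j}(w)\ge x_{i,j}(w')$ for all $j$.*

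### 4.2 A Deterministic Mechanism

**Definition 4 (Threshold-Sharing Mechanism).** Give each positive bidder the share $x_k(b)=(1-p/b_k)^+$, where $p\ge0$ is the unique number that makes the shares sum to one. Allocate according to the market vector of this rule, and charge each buyer her spend.

The threshold $p$ is homogeneous of degree one, nondecreasing in each bid, and continuous for a fixed support. Hence this is a sharing rule. The threshold is positive exactly when at least two bids are positive.

**Theorem 4.** *For $n$ buyers and any number of items, the threshold-sharing mechanism is deterministic, IC, IR and non-bossy, and it guarantees $n/(2n-1)$.*

Thus Theorems 1 and 3 are tight.

### 4.3 A Randomized Mechanism

Let $\phi=\frac{\sqrt5-1}2$, so that $\phi+\phi^2=1$. Let $K\approx2.87$ solve $(1-1/K)/\ln K=\phi$. The left side is decreasing and is below $0.607$ at $3$, so $K<3$. Given $\varepsilon\in(0,1)$, choose $\alpha>0$ with $n^{-1/\alpha}\ge1-\varepsilon$.

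**Definition 5 (Random-Lot Mechanism).** Use the sharing rule $x_k(b)=b_k^\alpha/\sum_lb_l^\alpha$.

1. Draw $\omega_i$ independently and uniformly from $[0,1)$. Let $\lfloor s\rfloor_i$ be the largest point of the grid $\{K^{k+\omega_i}:k\in\mathbb Z\}$ that is at most $s$.
2. Compute the market vector for the types $(\lfloor\lambda_i\rfloor_i,r_i)$. Let $s_i$ be buyer $i$'s spend, and put $y_i=\lfloor s_i\rfloor_i$.
3. Let $d_i$ be the value that buyer $i$ would receive in this market if her budget alone were replaced by $y_i$.
4. Scale her bundle from Step 2 down to value $d_i$, and charge her $\min\{\lambda_i,r_id_i\}$.

Rounding retains a $\phi$ fraction on average: $\mathbb E\lfloor s\rfloor_i=\phi s$ for fixed $s$. A buyer whose RoS constraint is very slack therefore competes with only part of her budget, yet pays all of it. The cost is that RoS-constrained buyers are also rounded down. The choice of $K$ balances these effects.

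**Lemma 5 (Incentives).** *For every choice of grids, the random-lot mechanism is feasible, IC and IR.*

**Lemma 6 (Payment of One Buyer).** *Let $w$ be the market vector in Step 2. For every buyer $i$,*
$$\mathbb E\,t_i\ge\phi\,\mathbb E\big[s_i+\lambda_i(1-w_i/r_i)\big].$$

**Theorem 5.** *For any number of buyers and items, the random-lot mechanism is universally IC and IR, and its expected revenue is at least $(1-\varepsilon)\frac{\sqrt5-1}{2}\,\mathrm{Rev}^{FB}$.*

**Remark 2 (Comparison with Market Clearing).** Both mechanisms may charge different buyers different unit prices for one item. The second may also leave supply unsold. We make no claim about their running time.

## 5 Appendix

### 5.1 Example 1

This example explains why we use continuous sharing rules. Two buyers value one item at $1$, and both have budget $0.3$ and RoS target $2$. The market-clearing price is $\frac12$, and some buyer receives at most half of the item.

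If that buyer reports target $1$, the price stays at $\frac12$. She now receives $0.6$ for a payment of $0.3$, which satisfies both of her true constraints. Exact market clearing can therefore be manipulated at this tie, however the tie is broken.

### 5.2 Omitted Proofs of Section 3

#### 5.2.1 Proof of Lemma 1

Let $a'$ be the total of the other buyers' rounded budgets, so $a'\le(1+\delta)a\le\delta/2$. Put $r=(1-c)a/(c-u)$. Since $a\le c-\frac12\le c-u$, we have $r\le1$. Let $u'$ be buyer $i$'s share when she reports $(r,r)$.

At this profile, the first best can give each other buyer a share equal to her budget and give the rest to $i$. Thus $\mathrm{Rev}^{FB}\ge a'+r(1-a')$. By IR, the mechanism earns at most $a'+ru'$. Its guarantee implies
$$u'\ge(c+\delta)(1-a')-(1-c-\delta)\frac{a'}r\ge c+\frac\delta2-(1-c)\frac ar=u+\frac\delta2,$$
where we used $(1-c-\delta)(1+\delta)\le1-c$.

The report $(r,r)$ costs at most $ru'$. A buyer with rate $1$ and budget at least $ru'$ can submit it without violating (1). By IC, she receives at least $u'$ when truthful. Finally, $ru'=a(1-c)u'/(c-u)$, and rounding only increases her budget. ∎

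#### 5.2.2 Proof of Theorem 1

Suppose a mechanism guarantees $\frac23+\delta$. With $c=\frac23$, the threshold in Lemma 1 is $u'/(2-3u)$.

We construct budgets $a_1,a_2,\dots$, which belong alternately to the two buyers, and numbers $u_s\in[\frac12+\frac\delta2,1]$ and $e_s\ge\frac12$. They will satisfy $a_{s+1}=a_su_s/e_s$, and budget $a_{s+1}$ will receive at least $u_s$ against budget $a_s$.

Start with a small $a_1$. Apply Lemma 1 to the opposing buyer with $u=\frac12$. This gives $u_1\ge\frac12+\frac\delta2$, with $e_1=\frac12$.

Given step $s$, inequality (2) shows that budget $a_s$ receives at most $1-u_s$ against $a_{s+1}$. Apply Lemma 1 to its owner with $a=a_{s+1}$ and $u=1-u_s$. We obtain $u_{s+1}>1-u_s$. Put $e_{s+1}=3u_s-1$ and $a_{s+2}=a_{s+1}u_{s+1}/e_{s+1}$.

Every budget of at least $a_{s+2}$ receives at least $u_{s+1}$ against $a_{s+1}$. Hence $a_{s+2}>a_s$, that is, $u_su_{s+1}>e_se_{s+1}$. Therefore
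$$u_{s+1}>e_s\Big(3-\frac1{u_s}\Big)\ge u_s+\Big(e_s-\frac12\Big),$$
because $3-1/u\ge2u\ge1$ on $[\frac12,1]$. Also $e_{s+1}\ge\frac12+\frac{3\delta}2$, so the induction continues.

From $s=2$ on, each step raises $u_s$ by at least $3\delta/2$. Thus $u_N>1$ for some $N$ that depends only on $\delta$, which is impossible. Since $a_{s+1}\le2a_s$, taking $a_1=2^{-N}a_0$ justifies every use of Lemma 1. ∎

#### 5.2.3 Proof of Lemma 2

Put $\theta=x'/(1-x)$, so that $x'+\theta x=\theta$. We must show that $Q(\beta\theta)$ is at least the average of $g$ over $[x,x']$. Since
$$\ell(x)-\Big(1-\frac32x^2\Big)=\frac32\Big(x-\frac12\Big)\Big(x-\frac{17}{18}\Big),$$
$g$ is the minimum of $1-\frac32x^2$ and $\ell(x)$ on $[0,\bar x]$. All decimals below are rounded in the safe direction.

**Case 1: $x'\le\bar x$ and $\theta\le1$.** Let $q=x^2+xx'+x'^2$. The average of $g$ is at most $1-q/2$. The identity
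$$4(1-\theta+\theta^2)\,q-3(x'+\theta x)^2=\big((2\theta-1)x'-(2-\theta)x\big)^2$$
gives $q\ge3\theta^2/(4(1-\theta+\theta^2))$. With $t=\beta\theta$, it suffices to prove
$$1-Q(t)\le\frac{3t^2}{8(\beta^2-\beta t+t^2)}\qquad(0<t\le\beta).$$
This is equivalent to $F(t)\ge0$, where
$$F(t)=\tfrac38(1+t)^8-(56t+70t^2+56t^3+28t^4+8t^5+t^6)(\beta^2-\beta t+t^2).$$
Expanding, and then using $t^k\le\beta^{k-3}t^3$ for $k\ge3$, we get
$$\begin{aligned}F(t)&\ge0.375-4.59t+21.62t^2-16.83t^3-26.94t^4-25.78t^5-14.70t^6-4.64t^7-0.63t^8\\&\ge0.375-4.6t+21.6t^2-31.1t^3\\&\ge31.1(\beta-t)(t-0.16)^2+0.08-0.15t>0.\end{aligned}$$

**Case 2: $x'\le\bar x$ and $\theta\ge1$.** Put $y=\theta/(1+\theta)\in[\frac12,1)$. Then
$$y=\frac{x'+\theta x}{1+\theta}\le\frac{x+x'}2,$$
so the average of $g$ is at most $\ell(y)$. It suffices to show that $P(y):=Q(\beta y/(1-y))$ is at least $\ell(y)$. We have
$$-P'(y)=\frac{168\beta^3\theta^2(1+\theta)^2}{(1+\beta\theta)^9}.$$
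The derivative of the right side in $\theta$ has the sign of $2+(4-7\beta)\theta-5\beta\theta^2$. This quadratic has one positive root, which lies in $(1,\frac32)$. Hence, for some $y^*\in(0.5,0.6)$, the function $P$ is concave on $[\frac12,y^*]$ and convex on $[y^*,1)$.

Direct evaluation gives $P(0.65)>0.303$, $\ell(0.65)=0.3$ and $|P'(0.65)+\frac{13}6|<0.005$. The tangent to $P$ at $0.65$ therefore lies above $\ell$ on $[\frac12,1]$. This proves $P\ge\ell$ on $[y^*,1)$. Since also $P(\frac12)>0.63>\ell(\frac12)$, concavity proves it on $[\frac12,y^*]$.

**Case 3: $\bar x<x'\le1/c$.** The right side of the lemma is now $J(x):=\int_x^{\bar x}g$, which does not depend on $x'$.

The function $s\mapsto Q(e^s)$ is the tail of the log-concave density $168e^{3s}/(1+e^s)^9$. Tails of log-concave densities are log-concave (Prékopa, 1973). The function $s\mapsto\ln(e^s-x)$ is also concave. Thus the logarithm of the left side of the lemma is concave in $\ln x'$, and we need only check the endpoints.

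Cases 1 and 2 cover $x'=\bar x$. For $x'=1/c$, put $s=c(1-x)/\beta<2$. The left side becomes
$$H(x)=\frac\beta c(1+s)\,Q(1/s).$$
Its derivatives are
$$H'(x)=-\frac{s^8+8s^7+28s^6+168s^5}{(1+s)^8},\qquad H''(x)=\frac c\beta\cdot\frac{168s^4(5-2s)}{(1+s)^9}>0.$$
So $H$ lies above its tangents. Each line $L$ in the table lies below the indicated tangent for $x\ge0$.

| Interval | Tangent at | $L(x)$ | $L$ at the endpoints is at least | $J$ at the endpoints is at most |
|---|---|---|---|---|
| $[0,\,0.3]$ | $s=3/2$ | $0.604-1.152x$ | $0.604,\ 0.258$ | $0.528,\ 0.242$ |
| $[0.3,\,0.5]$ | $s=1$ | $0.502-0.801x$ | $0.261,\ 0.101$ | $0.242,\ 0.091$ |
| $[0.5,\,0.7]$ | $s=2/3$ | $0.306-0.422x$ | $0.095,\ 0.010$ | $0.091,\ 0.009$ |
| $[0.7,\,\bar x]$ | $s=2/5$ | $0.103-0.126x$ | $0.014,\ 0.003$ | $0.009,\ 0$ |

Here $J(x)=\frac{439}{832}-x+\frac12x^3$ for $x\le\frac12$, and $J(x)=\frac{13}{12}(\bar x-x)^2$ for $x\ge\frac12$. As $g$ is nonincreasing, $J$ is convex. The endpoint comparisons therefore give $H\ge L\ge J$ on each interval. ∎

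#### 5.2.4 Proof of Lemma 3

Start with $x_0=0$. While $x_{k-1}<\bar x$, we have $cx_{k-1}<\frac12$. We may then apply Lemma 1 with $u=cx_{k-1}$ and write $u'=cx_k$. Each step increases the share by at least $\delta/2$, so the process ends at some $x_N\in[\bar x,1/c]$.

Put $T_k=\beta x_k/(1-x_{k-1})$. If $R\ge T_k$, buyer $i$ receives at least $cx_k$. Considering the largest such $k$ shows that
$$X_i(aR,\lambda_{-i})\ge c\sum_{k=1}^N(x_k-x_{k-1})\,\mathbf 1[R\ge T_k].$$
Take expectations and apply Lemma 2 to each term. The result is at least $c\int_0^{\bar x}g=0.632\cdot\frac{439}{832}$. This exceeds $\frac13$ because $3\cdot0.632\cdot439=832.344$. ∎

#### 5.2.5 Proof of Theorem 2

Suppose a mechanism guarantees $0.632+\delta$. Let $G_1,G_2,G_3$ be independent Gamma variables of shape $3$ and unit scale, and put $\sigma_i=G_i/(G_1+G_2+G_3)$.

For $\{i,k,l\}=\{1,2,3\}$, the sum $G_k+G_l$ is independent of $G_k/(G_k+G_l)$. Hence
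$$R_i=\frac{\sigma_i}{1-\sigma_i}=\frac{G_i}{G_k+G_l}$$
is independent of $(\sigma_k,\sigma_l)/(1-\sigma_i)$. It is a ratio of independent Gamma variables of shapes $3$ and $6$, so its density is $168t^2/(1+t)^9$ and its tail is $Q$.

For $M>0$, draw $\ln S$ uniformly from $[\ln a_0-M,\ \ln a_0]$, independently of $\sigma$. Define
$$\lambda=S\sigma,\qquad\lambda^{(i)}=\frac{S\sigma}{1-\sigma_i}.$$
In $\lambda^{(i)}$ the other two budgets sum to $S\le a_0$. Buyer $i$'s budget is $SR_i$, with $R_i$ independent of those budgets. Lemma 3 gives $\mathbb E\,X_i(\lambda^{(i)})\ge0.632\cdot\frac{439}{832}$.

Conditional on $\sigma$, passing from $\lambda$ to $\lambda^{(i)}$ shifts $\ln S$ by $|\ln(1-\sigma_i)|$. The two vectors are therefore within total variation distance $\mathbb E|\ln(1-\sigma_i)|/M=O(1/M)$. Since $0\le X_i\le1$,
$$\mathbb E\sum_{i=1}^3X_i(\lambda)\ge\frac{832.344}{832}-O(1/M).$$
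For large $M$ this contradicts (2). Finally, $1-1/e>0.6321$. ∎

#### 5.2.6 Proof of Theorem 3

Let every buyer report $(r,r)$, where $r\in(0,1)$. Let $x_1,\dots,x_n$ be the shares, numbered so that $x_n$ is smallest.

One at a time, change the report of each $i<n$ with $x_i>0$ to $(rx_i,1)$. The new type can imitate the old one, so her new share $x_i'$ is at least $x_i$. Her new payment is at most $rx_i\le\min\{r,rx_i'\}$, so the old type can also imitate the new one. Thus $x_i'=x_i$, and non-bossiness preserves the whole allocation.

Put $Z=\sum_ix_i\le1$ and $s=Z-x_n\ge(1-1/n)Z$. At the final profile the revenue is at most $rZ$. The first best can give each $i<n$ the share $rx_i$ and give the rest to buyer $n$. Hence
$$\mathrm{Rev}^{FB}\ge rs+r(1-r)\ge rZ\,(2-1/n-r),$$
and $\mathrm{Rev}^{FB}>0$. The guarantee is at most $1/(2-1/n-r)$. Let $r\to0$. ∎

### 5.3 Omitted Proofs of Section 4

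#### 5.3.1 Proof of Lemma 4

(a) Sufficiently small positive vectors are feasible. The coordinatewise maximum of two feasible vectors is feasible, because raising the other multipliers cannot raise a buyer's spend. The coordinatewise supremum of all feasible vectors is thus the limit of an increasing feasible sequence, and it is feasible by continuity. If both constraints of some buyer were slack there, we could raise her multiplier slightly and remain feasible.

(b) Let $\kappa=\max_kw_k/w_k'$. If buyer $k$ attains this maximum, then $w\le\kappa w'$ with equality in coordinate $k$. Hence
$$x_{k,j}(w)\ge x_{k,j}(\kappa w')=x_{k,j}(w')\qquad\text{for all }j.\tag{3}$$
Suppose that $\kappa>1$ and $k\ne i$. Then $w_k'<w_k\le r_k$, so buyer $k$ spends $\lambda_k$ at $w'$. By (3), she spends at least $\kappa\lambda_k$ at $w$, a contradiction. A maximum above $1$ can therefore be attained only by $i$.

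The same holds with $w$ and $w'$ exchanged. As $w_i\ge w_i'$, it follows that $w\ge w'$. The claims now follow from (3). ∎

#### 5.3.2 Proof of Theorem 4

**Incentives.** Feasibility of the market vector gives IR. Let $w$ be the truthful market vector. Suppose a misreport by $i$ produces $w'$ with $u_i(w')>u_i(w)$. Lemma 4(b) implies $w_i'>w_i$. If $w_i=r_i$, her new payment violates her RoS constraint. Otherwise she already spends $\lambda_i$ at $w$, and her new payment violates her budget.

**Revenue.** Let $b_{i,j}=w_iv_{i,j}$, let $x=x(w)$, and let $p_j$ be the threshold of item $j$. If $p_j>0$, Jensen's inequality gives
$$\sum_ib_{i,j}x_{i,j}=p_j\sum_i\frac{x_{i,j}}{1-x_{i,j}}\ge\frac n{n-1}\,p_j.$$
Thus $\sum_jp_j\le(1-1/n)\sum_it_i$.

Let $x^*$ be a first-best allocation, with values $u_i^*$. We claim that
$$\min\{\lambda_i,r_iu_i^*\}\le t_i+\sum_jp_jx^*_{i,j}.$$
This is clear if $t_i=\lambda_i$. Otherwise $w_i=r_i$, and it follows by summing
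$$b_{i,j}x^*_{i,j}\le(b_{i,j}-p_j)^++p_jx^*_{i,j}=b_{i,j}x_{i,j}+p_jx^*_{i,j}$$
over $j$. Summing the claim over $i$ gives $\mathrm{Rev}^{FB}\le(2-1/n)\sum_it_i$.

**Non-bossiness.** Suppose two reports of buyer $i$ produce $w\ne w'$ with $u_i(w)=u_i(w')$. By Lemma 4(b), we may assume $\kappa=w_i/w_i'>1$, and her share of each item is the same at both vectors.

Suppose she has a positive share of an item with another positive bid. Its threshold then grows by exactly $\kappa$ from $w'$ to $w$, while all other bids grow by less. The others' total share, which was positive, strictly falls. This is impossible, since shares sum to one.

She therefore receives nothing of any contested item, and $w''=(w_i',w_{-i})$ produces the same allocation as $w$. In particular, $w''$ is feasible for the profile that produced $w'$. Thus $w''\le w'\le w$, which forces $w''=w'$. ∎

#### 5.3.3 Proof of Lemma 5

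Fix the other buyers' reports and grids, and vary the budget and rate entered for buyer $i$ in the market. Her value is always positive under this sharing rule. By Lemma 4(b), her spend $s$ therefore determines the market vector. Her multiplier $W(s)$ is strictly increasing, her value $D(s)$ is nondecreasing, and $s=W(s)D(s)$. These functions do not depend on her own grid.

Let $T$ be her spend with rate $r_i$ and a budget above $\sum_jv_{i,j}$. Then $W(T)=r_i$. By Lemma 4(a), with this rate and any budget $B$ she spends $\min\{B,T\}$. Consequently
$$s_i=\min\{\lfloor\lambda_i\rfloor_i,\,T\},\qquad y_i=\lfloor\min\{\lambda_i,T\}\rfloor_i,\qquad d_i=D(y_i)\le D(s_i).\tag{4}$$
Step 4 is thus feasible, and IR holds by construction. Her payment is at least $y_i$, since $y_i\le\lambda_i$ and $y_i=W(y_i)d_i\le r_id_i$.

In the same way, any misreport gives her value $D(y')$ and a payment of at least $y'$, for some grid point $y'$. If this outcome satisfies her true constraints, then $y'\le\lambda_i$ and $y'\le r_iD(y')$. The second inequality says $W(y')\le W(T)$, so $y'\le T$. By (4), $y'\le y_i$, and she gains nothing. ∎

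#### 5.3.4 Proof of Lemma 6

Condition on the other grids and keep the preceding notation. Measure money in units of $\lambda_i$, and drop the index $i$. Put $z(s)=W(s)/r$, which is increasing with $z(T)=1$.

The rounded budget $Y=\lfloor1\rfloor$ is log-uniform on $(1/K,1]$. It exceeds $\frac13$, has mean $\phi$, and has median above $1/\sqrt3$. The payment is $t=\min\{1,\ y/z(y)\}$. We must prove
$$\mathbb E\,t\ge\phi\,\mathbb E[s+1-z(s)].\tag{5}$$

**Case 1: $T\ge1$.** Here $s=y=Y$. Since $\phi(1+\mathbb EY)=1$, inequality (5) says $\mathbb E\psi\ge1$, where
$$\psi=\min\{1,Y/z(Y)\}+\phi z(Y)\ge\min\big\{1+\phi z(Y),\ 2\sqrt{\phi Y}\big\}.$$

Suppose first that $z(Y)\le Y$ for all $Y\in(1/K,\frac12]$. Then $\psi\ge1$ on that range. For $Y>\frac12$, the displayed bound also gives $\psi\ge1$.

Otherwise, monotonicity gives $z(Y)>\frac13$ for all $Y\ge\frac12$. The displayed bound then gives $\psi>1.1$ above the median of $Y$. It always gives $\psi\ge2\sqrt{\phi/3}>0.9$. So again $\mathbb E\psi\ge1$.

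**Case 2: $T<1$.** Now $y\le t=y/z(y)\le T$ and $\mathbb Ey=\phi T$. Thus (5) says $\mathbb E\Delta\ge0$, where
$$\Delta=t-y+\phi\big(T-s-1+z(s)\big).$$
If $Y>T$, then $s=T$ and
$$\Delta=t-y\ge y\,(1-z(y))\ge0.\tag{6}$$
This settles $T\le1/K$.

If $Y\le T$, then $s=y=Y$ and $z(Y)=Y/t$. Hence
$$\Delta=h(t)+\phi(T-Y),\qquad h(t)=(t-Y)(1-\phi/t).$$
The function $h$ decreases on $(0,\sqrt{\phi Y}\,]$, and this interval contains $\phi^2$. If $T\ge\phi^2$, put $t'=\max\{t,\phi^2\}\in[Y,T]$. Then
$$\Delta\ge h(t')+\phi(t'-Y)=(t'-Y)(1+\phi-\phi/t')\ge0.$$

It remains to treat $1/K<T<\phi^2$. Put $z_0=z(1/K)$. When $Y\le T$, we have $z(Y)\ge z_0$ and $t>\frac13$, so
$$\Delta\ge h(t)+\phi(t-Y)=(1-z(Y))\big((1+\phi)t-\phi\big)\ge-0.08\,(1-z_0).$$
When $Y>T$, we have $y=Y/K\in(\frac19,1/K]$, so (6) gives $\Delta\ge(1-z_0)/9$. The latter event has probability above $\frac12$. Therefore $\mathbb E\Delta\ge0$. ∎

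#### 5.3.5 Proof of Theorem 5

Lemma 5 gives universal IC and IR. Fix the grids, and put $b_{i,j}=w_iv_{i,j}$ and $p_j=\max_ib_{i,j}$. By the power mean inequality, the total spend on item $j$ is
$$\frac{\sum_ib_{i,j}^{\alpha+1}}{\sum_ib_{i,j}^{\alpha}}\ge\Big(\frac1n\sum_ib_{i,j}^\alpha\Big)^{1/\alpha}\ge(1-\varepsilon)\,p_j.$$
Let $u_i^*$ be the first-best values. Since $0<w_i/r_i\le1$,
$$\min\{\lambda_i,r_iu_i^*\}\le w_iu_i^*+\lambda_i(1-w_i/r_i).$$
Moreover, $\sum_iw_iu_i^*\le\sum_jp_j$. Combining these inequalities gives
$$(1-\varepsilon)\,\mathrm{Rev}^{FB}\le\sum_i\big[s_i+\lambda_i(1-w_i/r_i)\big].$$
Take expectations and apply Lemma 6. ∎
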